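\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
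\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}{\mathrm{rms}}
\DeclareMathOperator{\spn}{span}

\title{An Exponentially Small Noise Threshold for Sequential\\ Projection Enhanced Tensor Train Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skeletonized tensor-train (TT) approximations represent a $d$-dimensional tensor through a few of its fibers. To make them more accurate, Hayes, Qiu, and Shi refit the cores using $p$ additional random rows and columns of each unfolding. They bound the error of their dimension parallel algorithm and ask for a similar bound for their sequential algorithm. In this paper, we determine how much noise the sequential algorithm tolerates when its bases come from truncated SVDs. For an entrywise perturbation of size $\eps$ of a bounded, well-conditioned, incoherent TT tensor and $p\gtrsim\log d$, the entrywise error is $\mathcal{O}(d\,e^{\mathcal{O}(d/p)}\eps)$ with high probability, provided this bound is at most one. Conversely, for rank two, a large fixed mode size, and $\log d\lesssim p\lesssim d/\log d$, we construct perturbations of size $e^{-\Omega(d/p)}$ that make the error arbitrarily large with high probability. This happens for every skeleton that is nonsingular for the unperturbed tensor. If the skeleton is also nested, the parallel algorithm and the plain TT cross stay accurate on the same inputs. The worst-case threshold in this regime is therefore $e^{-\Theta(d/p)}$, and the parallel bound does not extend to the sequential algorithm. We also show that, at rank one with complete pivoting and fixed $d$, the worst-case error factor of the underlying projection enhanced format has order exactly $n^{d(d-1)/2}$ in the mode size $n$.
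\end{abstract}

\section{Introduction}
A tensor with $d$ modes of size $n$ has $n^d$ entries, and for large $d$ one can neither store nor read all of them. The tensor-train (TT) format~\cite{Ose} addresses storage by using $\mathcal{O}(dnr^2)$ parameters, where $r$ is the rank. The TT cross approximation~\cite{OT} addresses access by building these parameters from fibers through selected pivots. For suitable pivots, its error has been bounded in the Chebyshev norm~\cite{Sav,Osi} and in the Frobenius norm~\cite{Qin}, with factors whose exponents are logarithmic in $d$.

For matrices, interpolation becomes more robust when it is replaced by least squares on an oversampled index set~\cite{PDG,PN}. Hayes, Qiu, and Shi~\cite{HQS} bring this idea to the TT format under the name projection enhanced interpolation-based decomposition (PEID). They add $p$ random indices to each pivot set. In \textbf{TT-PEID-Par} the added rows are nested across dimensions. In \textbf{TT-PEID-Seq} they are drawn afresh in each dimension, and the data on them are fitted by the cores computed so far. The analysis in~\cite{HQS} leaves two questions.
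\begin{enumerate}[leftmargin=*,noitemsep]
\item Does TT-PEID-Seq satisfy an a priori bound like the one proved for TT-PEID-Par? This is posed in~\cite[Sec.~3.2]{HQS}. The obstacles named there are the nonlinear propagation of errors and the incoherence of the computed quantities, and neither is expected to be fundamental.
\item The bounds that are proved contain a product with one amplification factor per dimension. Can the actual error be comparably large?
\end{enumerate}
In this manuscript, we answer both questions.
\begin{itemize}[leftmargin=*,noitemsep]
\item Near a well-conditioned incoherent TT tensor, and for $p\gtrsim\log d$, TT-PEID-Seq amplifies entrywise noise by at most $\mathcal{O}(d\,e^{\mathcal{O}(d/p)})$, as long as the amplified noise stays small (Theorem~\ref{thm:upper}). The bound holds for arbitrary pivots and does not depend on $n$.
\item The smallness condition is optimal up to the constant in the exponent. For rank two, large enough $n$ and $p$, and $d\gtrsim p\log(np)$, noise of size $e^{-\Omega(d/p)}$ can produce an \emph{arbitrarily large} error for all nondegenerate pivots (Theorem~\ref{thm:lower}). As a result, the bound for TT-PEID-Par fails for TT-PEID-Seq, however much its constant is enlarged (Corollary~\ref{cor:no}).
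\item At rank one with complete pivoting, both algorithms can lose a factor of order $n^{(d-1)/2}/(p+1)$ in the Frobenius norm. The projection enhanced format can lose a factor of order $n^{d(d-1)/2}$, which matches the bound of~\cite{HQS} for fixed $d$ (Propositions~\ref{prop:spike} and~\ref{prop:format}).
\end{itemize}

The closest earlier analysis that we know is that of Haberstich, Nouy, and Perrin~\cite{HNP}, building on~\cite{Nouy}. They construct tree tensor networks by successive weighted least squares fits on fresh samples. Their bound on the mean squared error~\cite[Thm.~3.3]{HNP} grows by a factor of at least four per level of the tree, whatever the sample size. Products of factors that tend to one with oversampling appear in the analysis of Gaussian TT sketching~\cite{KVV}, which reads the whole tensor. These results are upper bounds, and neither covers TT-PEID-Seq. Our upper bound uses the variance argument of Cohen, Davenport, and Leviatan~\cite{CDL} for random least squares and a range finder argument in the style of~\cite{HMT}. Our two rank one examples use the known fact that a largest pivot can be a poor choice in the Frobenius norm; see~\cite[Sec.~2]{CK}.

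Section~\ref{sec:prelim} fixes notation and recalls the algorithms. Section~\ref{sec:results} states the results, and Section~\ref{sec:tensors} defines the tensors behind the lower bounds. The proofs are in Appendices~\ref{app:upper}--\ref{app:rankone}.

\section{Tensor notations and projection enhanced algorithms}\label{sec:prelim}
In this section, we introduce the class of tensors that we perturb and review the constructions of~\cite{HQS}. All tensors are real, and all computations are exact.

\subsection{Tensor notations}
A tensor $\X$ is a function of $x=(x_1,\dots,x_d)\in[n]^d$, where $[n]=\{1,\dots,n\}$ and $n,d\ge2$. Its $k$th unfolding $X_k=[\X]_k$ has rows indexed by $[n]^k$ and columns indexed by $[n]^{d-k}$. We write $\Delta_k$ for the Frobenius error of a best rank-$r$ approximation of $X_k$. For any array, $\|\cdot\|_{\max}$ is the largest modulus and $\|\cdot\|_{\rms}$ is the root mean square of its entries. The coherence of an $N\times r$ matrix $U$ with orthonormal (ON) columns is $(N/r)\max_i\|U(i,:)\|_2^2$.

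We call $\B$ \emph{$(r,\kappa)$-regular} if $\|\B\|_{\max}\le1$ and
\[
\operatorname{rank}(B_k)=r,\qquad \sigma_r(B_k)\ge n^{d/2}/\kappa,\qquad 1\le k\le d-1.
\]
This forces $r\le\kappa^2$, and the nonzero singular values of each unfolding lie within a factor $\kappa$ of one another. It also gives incoherence. Indeed, if $U\Sigma V^T$ is a rank-$r$ truncated SVD of $M\in\R^{N_1\times N_2}$, then $U=MV\Sigma^{-1}$ shows that
\begin{equation}\label{eq:incoh}
\|M\|_{\max}\le a,\quad\sigma_r(M)\ge b\sqrt{N_1N_2}
\quad\Longrightarrow\quad
\max_i\sqrt{N_1}\,\|U(i,:)\|_2\le a/b,
\end{equation}
and likewise for $V$.

The pivot sets $\I_{\le k}\subseteq[n]^k$ and $\J_{>k}\subseteq[n]^{d-k}$ have $r$ elements each. They may depend on $\X$, but they are fixed before the oversampling. Their oversampled versions are denoted by $\cS_k\supseteq\I_{\le k}$ and $\cT_k\supseteq\J_{>k}$.

\subsection{Dimension sequential algorithm}
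Algorithm~\ref{alg:seq} is~\cite[Alg.~3.2]{HQS}, written in terms of the subspaces spanned by the first $j$ cores. As in~\cite[Sec.~4]{HQS}, all available indices are taken when fewer than $p$ remain. The range finder is left open in~\cite{HQS}. We use the truncated SVD throughout, as the error analysis in~\cite[App.~C]{HQS} does.

\begin{algorithm}[ht]
\caption{TT-PEID-Seq in subspace form.}\label{alg:seq}
\begin{algorithmic}[1]
\Require Tensor $\X$, pivot sets $(\I_{\le j},\J_{>j})$, and oversampling parameter $p$.
\Ensure The TT tensor $\tilde\X=\Pi_{d-1}\X$.
\State Let $\Pi_0$ be the identity.
\For{$1\le j\le d-1$}
\State Form $\cT_j$ by adding $p$ uniformly sampled distinct new columns to $\J_{>j}$.
\State Let $G_j$ hold $r$ dominant left singular vectors of $[\Pi_{j-1}\X]_j(:,\cT_j)$, with span $\G_j$.
\State Form $\cS_j$ by adding $p$ uniformly sampled distinct new rows to $\I_{\le j}$.
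\State Define $\Pi_j$ by $[\Pi_j\mathcal{Y}]_j=G_j\,G_j(\cS_j,:)^\dagger\,Y_j(\cS_j,:)$.
\EndFor
\end{algorithmic}
\end{algorithm}

All draws are independent. The operator $\Pi_j$ is a least squares fit in the first $j$ indices, and we also apply it to single columns. An implementation stores only the cores $U_j$ in $G_j=(G_{j-1}\otimes I_n)U_j$. Since $G_{j-1}\otimes I_n$ has ON columns, line~4 is equivalent to the SVD of the small matrix used in~\cite{HQS}. In particular, $\G_j\subseteq\G_{j-1}\otimes\R^n$.

\subsection{Dimension parallel algorithm and projection enhanced format}
TT-PEID-Par~\cite[Alg.~3.1]{HQS} uses sets of size at most $r+p$ with nested rows, $\cS_k\subseteq\cS_{k-1}\times[n]$, where $\cS_0$ is a single point. Let $A_k=X_k(\cS_{k-1}\times[n],:)$, let $U_k$ hold $r$ dominant left singular vectors of $A_k(:,\cT_k)$, and put $\Theta_k=U_kU_k(\cS_k,:)^\dagger$. With $\Theta_k(i)$ denoting the rows $\cS_{k-1}\times\{i\}$ of $\Theta_k$, the output is
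\begin{equation}\label{eq:par}
\tilde\X(x)=\Theta_1(x_1)\cdots\Theta_{d-1}(x_{d-1})\,X_{d-1}(\cS_{d-1},x_d).
\end{equation}
For $p=0$, this is the TT cross approximation.

The error bound~\cite[Thm.~3.1]{HQS} has three hypotheses for each $k$.
\begin{enumerate}[label=(H\arabic*),leftmargin=*,noitemsep]
\item The dominant right singular subspace of $X_k$ has coherence at most $\mu$, and $\mu r^2\le n^{d-k}/2$.
\item The best rank-$r$ approximation of $X_k$ has rank $r$ on the rows $\cS_{k-1}\times[n]$.
\item The basis $U_k$ has coherence at most $\mu_U$ and at least $2\mu_Ur^2$ rows.
\end{enumerate}
It states that if $p\ge c_0\max\{\mu,\mu_U\}r\log(r/\delta)$, then with probability at least $1-3(d-1)\delta$,
\begin{equation}\label{eq:HQS}
\|\X-\tilde\X\|_F\le(d-1)\Bigl(2\sqrt{(r+p)n/p}\Bigr)^{d-1}\Bigl(1+c_1\delta^{-1/2}+\max_k\theta_k\Bigr)\max_k\Delta_k,
\end{equation}
where $\theta_k=\|A_k(:,\cT_k)^\dagger A_k\|_2$ and $c_0,c_1$ are absolute constants.

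Finally, let $C_k=X_k(:,\J_{>k})$ and $R_k=X_k(\I_{\le k},:)$. The \emph{projection enhanced format} joins the pivot fibers by the matrices $Y_k=C_k^\dagger X_kR_k^\dagger$:
\begin{equation}\label{eq:format}
\tilde\X(x)=\X(x_1,\J_{>1})\,Y_1\,\X(\I_{\le1},x_2,\J_{>2})\,Y_2\cdots Y_{d-1}\,\X(\I_{\le d-1},x_d).
\end{equation}

\section{Accuracy limits of projection enhanced tensor-train decompositions}\label{sec:results}
In this section, we first locate the noise threshold of the sequential algorithm, and then turn to the Frobenius norm bounds of~\cite{HQS}.

\subsection{Dimension sequential approach below the threshold}
The following a priori bound is proved in Appendix~\ref{app:upper}. It makes no assumption on the pivots or on any computed quantity.

\begin{theorem}\label{thm:upper}
For every $\kappa\ge1$ there is a constant $C$, depending only on $\kappa$, with the following property. Let $\B$ be $(r,\kappa)$-regular, let $\|\X-\B\|_{\max}\le\eps$, and let $\delta\in(0,1)$. Suppose that
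\[
p\ge C\log(d/\delta)\qquad\text{and}\qquad \tau:=C\delta^{-1}d\,e^{Cd/p}\,\eps\le1 .
\]
Then, for every choice of pivots, the output of TT-PEID-Seq satisfies $\|\X-\tilde\X\|_{\max}\le\tau$ with probability at least $1-\delta$.
\end{theorem}

The factor $e^{Cd/p}$ comes from feedback. Fresh rows expose the whole residual left by the earlier cores. This residual is orthogonal to $\G_j$, but its sampled version is not, so a fraction of order $1/p$ of its squared norm enters the next core as new error. For $p\ge d$, the theorem gives an amplification that is only linear in $d$.

\subsection{Dimension sequential approach above the threshold}
One might expect the condition $\tau\le1$ to be a convenience of the proof. Our main result, proved in Appendix~\ref{app:lower}, shows that no error bound survives once the constant in its exponent is made small.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1)$, let $n$ be a multiple of $8$, and suppose that
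\[
n\ge C_0\delta^{-1}\log(2/\delta),\qquad p\ge C_0\log(2/\delta),\qquad d\ge C_0\,p\log(np).
\]
Put $\eps=\exp(-2^{-14}d/p)$. There is a $(2,12)$-regular tensor $\B$ and, for every $\Lambda\ge1$, a tensor $\X$ with $\|\X-\B\|_{\max}\le\eps$, such that the following hold at rank $r=2$ whenever all the matrices $B_k(\I_{\le k},\J_{>k})$ are nonsingular.
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item With probability at least $1-\delta$, the output of TT-PEID-Seq satisfies
\[
\|\X-\tilde\X\|_{\max}\ge\Lambda,
\]
and it vanishes on a set of entries that carries two thirds of $\|\B\|_F^2$.
\item If the pivots are nested, TT-PEID-Par with any oversampling parameter from $0$ to $p$ satisfies $\|\X-\tilde\X\|_{\max}\le\sqrt\eps$ on every draw.
\end{enumerate}
\end{theorem}

The tensor $\X$ does not depend on the pivots. The condition on them says only that the skeleton sees both components of $\B$. It holds for complete pivoting and for maximum-volume pivoting on the unfoldings of $\X$.

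Fix $\delta$ and an admissible $n$, and let $\log d\lesssim p\lesssim d/\log d$. In this range the factor $d$ in $\tau$ is absorbed by the exponential. The two theorems then show that the noise level tolerated around all $(2,12)$-regular tensors is $e^{-\Theta(d/p)}$. Part~(ii) includes the cross approximation that PEID is meant to improve. Thus the sequential postprocessing can turn an exponentially accurate approximation into an arbitrarily bad one.

\begin{corollary}\label{cor:no}
Theorem~3.1 of~\cite{HQS} is false for TT-PEID-Seq, with \textup{(H1)--(H3)} and $\theta_k$ formed from the cores and index sets of that algorithm. It remains false if the right-hand side of~\eqref{eq:HQS} is multiplied by any function of $n,d,r,p,\delta,\mu,\mu_U$.
\end{corollary}

\begin{remark}[Scope]
The threshold is determined up to the constant in the exponent. We have not optimized the constants or their dependence on $r$ and $\kappa$. The dimensions required by Theorem~\ref{thm:lower} are far larger than those tested in~\cite{HQS}, so the theorem does not conflict with the improvements reported there for $d\le10$.
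\end{remark}

\subsection{Frobenius norm bounds}
The next two results are proved in Appendix~\ref{app:rankone}. The first shows that a power of $n$ as large as the one displayed in~\eqref{eq:HQS} must appear in front of $\max_k\Delta_k$. It also explains why Theorem~\ref{thm:upper} measures noise entrywise.

\begin{proposition}\label{prop:spike}
Let $r=1$ and use complete pivoting. For all $n,d\ge2$ there is a tensor with $\Delta_k>0$ on which, for every $p$ and every draw, both TT-PEID-Par and TT-PEID-Seq have coherences $\mu,\mu_U\le4$ and
\[
\|\X-\tilde\X\|_F\ge\frac{n^{(d-1)/2}}{4(p+1)}\max_k\Delta_k .
\]
\end{proposition}

\begin{proposition}\label{prop:format}
Let $r=1$, use complete pivoting, and fix $d\ge2$. For the format~\eqref{eq:format}, the supremum of $\|\X-\tilde\X\|_F/\max_k\Delta_k$ over tensors with all $\Delta_k>0$ is $\Theta\bigl(n^{d(d-1)/2}\bigr)$ as $n\to\infty$.
\end{proposition}

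For the rank one cross through a largest entry, the same ratio is $\mathcal{O}(dn^{d/2})$ by~\cite[Thm.~D.3]{HQS}. Each $Y_k$ is the best middle factor for its own unfolding, yet using all of them together raises the exponent of $n$ from at most $d/2$ to $d(d-1)/2$.

\section{Tensor definitions}\label{sec:tensors}
In this section, we define the three families of tensors and describe how they cause the errors.

\subsection{A perturbed rank two tensor}\label{sec:main_tensor}
Give every index in $[n]$ a label in $\{1,2,3,4\}$ and a sign in $\{\pm1\}$, with each of the eight combinations used $n/8$ times. We write $\ell_j$ and $s_j$ for the label and sign of $x_j$. Fix a set $\Gamma\subset[n]$ of eight indices. Put $t=\log(32/\delta)$, choose the integer $L\ge0$ with
\begin{equation}\label{eq:L}
t\le2^{-L-6}p<2t,
\end{equation}
and set $m=d-3-L$. We use the following sets of multi-indices, in which unmentioned coordinates are free:
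\begin{align*}
\Omega&=\{\ell_1=1,\ s_2=1\},\qquad \Omega'=\Omega\cap\{\ell_{m+1}=1\},\\
\Xi_j&=\Omega\cap\{\ell_{m+1}=3,\ s_i=1\text{ for }m+2\le i\le j\},\qquad m<j\le d-2.
\end{align*}
With $\eta=\eps/(2n\Lambda)$, define
\[
h_j=s_3\cdots s_j\bigl(\one[\ell_1=2]+\eps\,s_1\one[\ell_1=1,\ s_2=-1]\bigr),\qquad
z_3=\one_\Gamma+\eta\one_{\Gamma^c},\qquad z_4=n^{-1}\one_{\Gamma^c},
\]
where $2\le j\le m$. The tensor is
\begin{equation}\label{eq:X}
\X(x)=\begin{cases}
\one_{\Omega'}(x), & \ell_d=1,\\
h_m(x)\,\one[\ell_{m+1}=2], & \ell_d=2,\\
\eps\,\one_{\Xi_{d-2}}(x)\,z_{\ell_d}(x_{d-1}), & \ell_d\in\{3,4\},
\end{cases}
\end{equation}
and $\B$ is obtained by dropping the terms that carry the factor $\eps$.

The tensor $\B$ is a sum of two rank one tensors with entries in $\{0,\pm1\}$, whose supports have densities $1/128$ and $1/64$. In every unfolding, they occupy disjoint rows, distinguished by $\ell_1$, and disjoint columns, distinguished by $\ell_d$. Hence $\sigma_2(B_k)=n^{d/2}/\sqrt{128}$, and $\B$ is $(2,12)$-regular. The prefixes and suffixes of one point from each support form admissible nested pivots.

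The failure of TT-PEID-Seq on~\eqref{eq:X} has three stages.
\begin{itemize}[leftmargin=*,noitemsep]
\item The first truncation leaks a tiny part of the second component onto $\Omega$. Each later step subtracts the sample mean of this leak and multiplies it by a new sign. The true mean is zero, so subtracting the sample mean can only increase the mean square.
\item By dimension $m$, the leak dominates the second basis vector, and the fit of the second component is much smaller than $\eps$. The next truncation discards this component in favor of the noise on $\Xi_{m+1}$.
\item The new basis vector then concentrates on rows that the last sample misses, and the last fit extrapolates to them with a factor of order $1/\eta$.
\end{itemize}

\subsection{Two tensors near rank one}
Let $e$ be the first coordinate vector of $\R^n$, let $\one$ be the vector of ones, and put $u=(\one-e)/\sqrt{n-1}$. Propositions~\ref{prop:spike} and~\ref{prop:format} use, respectively,
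\begin{align}
\X&=\one^{\otimes d}+e^{\otimes d},\label{eq:spike}\\
\X&=(\one-e)^{\otimes d}+2e^{\otimes d}+\sum_{k=1}^{d-1}\bigl(u^{\otimes k}\otimes e^{\otimes(d-k)}+e^{\otimes k}\otimes u^{\otimes(d-k)}\bigr).\label{eq:halo}
\end{align}
In~\eqref{eq:halo}, the pivot row and column have small norms but correlate with the large first term. Every $Y_k$ rescales them to the size of that term, and the format applies this rescaling $d-1$ times.

\appendix

\section{Error analysis of TT-PEID-Seq below the threshold}\label{app:upper}
This appendix proves Theorem~\ref{thm:upper}. We follow the residual in two norms. Its root mean square controls the random rows, and its largest entry controls the pivot rows and the coherence of $G_j$.

\subsection{Setup}
Rescale $G_j$ so that $G_j^TG_j=n^jI$, which leaves $\Pi_j$ unchanged. Denote its rows by $g_j(x)$, with $g_0=1$. Choose vectors $v_j(y)\in\R^r$, $y\in[n]^{d-j}$, such that the matrix $[v_j(y)]_y$ has the row space of $B_j$ and $v_j(y)v_j(y)^T$ has average $I$. By~\eqref{eq:incoh}, $\|v_j(y)\|_2\le\kappa$.

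Let $P_j$ project the columns of the $j$th unfolding orthogonally onto $\G_j$, with $P_0$ the identity. The ranges of these projections decrease with $j$. We define the residual $\cR_j$, the vectors $e_j(y)$, and the fitting error $\zeta_j$ by
\[
\cR_j=\B-P_j\B,\qquad (\Pi_j\X-P_j\B)(x,y)=g_j(x)e_j(y),\qquad \zeta_j=\max_y\|e_j(y)\|_2 .
\]
In particular, $\cR_0=0$ and $\zeta_0\le\eps$. We call a row set $\cS$ \emph{stable} for a matrix $G$ if $G(\cS,:)^TG(\cS,:)\succeq\frac18|\cS|I$. By taking $C$ large, we may assume that $p\ge18r\kappa^2$ and $re^{-p/(144\kappa^2)}\le\delta/(4d)$.

\begin{lemma}[Stable samples]\label{lem:stable}
Let $G\in\R^{N\times r}$ satisfy $G^TG=NI$ and have rows of norm at most $3\kappa$. A set formed from $r$ fixed rows by oversampling as in Algorithm~\ref{alg:seq} is stable with probability at least $1-\delta/(4d)$.
\end{lemma}
\begin{proof}
If $N\le r+p$, all rows are taken. Otherwise, the rows outside the fixed set have Gram matrix at least $(N-9r\kappa^2)I\succeq\frac N2I$. The Gram matrix $M$ of the $p$ random rows therefore has $\lambda:=\lambda_{\min}(\E M)\ge p/2$. The matrix Chernoff bound for sampling without replacement~\cite[Thm.~2.2]{Tropp}, for positive semidefinite summands of norm at most $b$, gives $\mathbb{P}\{\lambda_{\min}(M)\le\lambda/2\}\le re^{-\lambda/(8b)}$. Take $b=9\kappa^2$ and note that $p/4\ge(r+p)/8$.
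\end{proof}

\subsection{One truncation and one fit}
\begin{lemma}[Truncation step]\label{lem:trunc}
Let $0\le j\le d-2$. Suppose that the rows of $G_j$ have norm at most $3\kappa$, that $\cT_{j+1}$ is stable for the matrix with rows $v_{j+1}(y)^T$, and that $\|\cR_j\|_{\max}+24\kappa^2\zeta_j\le1/(2\kappa)$. Then the rows of $G_{j+1}$ have norm at most $3\kappa$, and
\[
\|\cR_{j+1}\|_{\rms}^2\le\|\cR_j\|_{\rms}^2+16\zeta_j^2,\qquad
\|\cR_{j+1}\|_{\max}\le\|\cR_j\|_{\max}+24\kappa^2\zeta_j .
\]
\end{lemma}
\begin{proof}
Write $\cT=\cT_{j+1}$, $v=v_{j+1}$, and $N=n^{j+1}$. The columns of $[P_j\B]_{j+1}$ are $Hv(y)$ for some $H\in\R^{N\times r}$. Since $\|\cR_j\|_{\max}\le1/(2\kappa)$, Weyl's inequality gives $\sigma_r(H)\ge\sqrt N/(2\kappa)$. We have
\[
|\cT|^{-1/2}[\Pi_j\X]_{j+1}(:,\cT)=HV+Q,\qquad V=|\cT|^{-1/2}[v(y)]_{y\in\cT},
\]
where $Q$ has entries $|\cT|^{-1/2}g_j(x)e_j(i,y)$. The rows of $Q$ have norm at most $3\kappa\zeta_j$, and $\|Q\|_F\le\sqrt N\zeta_j$. Stability gives $\sigma_r(V)\ge1/3$.

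Let $Z$ hold the right singular vectors of $HV+Q$ that correspond to $G_{j+1}$. As $HV$ has rank $r$, we have $\|HV(I-ZZ^T)\|_2\le2\|Q\|_2$. Hence $\|V(I-ZZ^T)\|_2\le4\kappa\zeta_j\le1/12$ and $\sigma_r(VZ)\ge1/4$. It follows that $\G_{j+1}$ contains the columns of
\[
(HV+Q)Z(VZ)^{-1}=H+D,\qquad D=QZ(VZ)^{-1}.
\]
Let $\D$ be the tensor whose $(j+1)$st unfolding has columns $Dv(y)$. Then
\[
\|\D\|_{\max}\le12\kappa^2\zeta_j,\qquad\|\D\|_{\rms}\le4\zeta_j,\qquad\|Dv(y)\|_{\rms}\le4\kappa\zeta_j .
\]
The tensor $P_j\B+\D$ is entrywise within $1/(2\kappa)$ of $\B$. Its $(j+1)$st unfolding thus has entries bounded by $3/2$, has $\sigma_r\ge n^{d/2}/(2\kappa)$, and has column space $\G_{j+1}$. By~\eqref{eq:incoh}, the rows of $G_{j+1}$ have norm at most $3\kappa$.

Finally,
\[
\cR_{j+1}-\cR_j=(I-P_{j+1})P_j\B=-(I-P_{j+1})\D .
\]
This increment lies in the range of $P_j$, so it is orthogonal to $\cR_j$. Its root mean square is at most $4\zeta_j$, and its entries are bounded by $12\kappa^2\zeta_j+3\kappa\cdot4\kappa\zeta_j$.
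\end{proof}

\begin{lemma}[Fitting step]\label{lem:fit}
Let $1\le j\le d-1$, and condition on all draws before $\cS_j$. If the rows of $G_j$ have norm at most $3\kappa$, then, with $C'$ depending only on $\kappa$,
\[
\E\bigl[\zeta_j^2\,\one[\cS_j\text{ is stable for }G_j]\bigr]\le C'\bigl(\eps^2+p^{-1}\|\cR_j\|_{\rms}^2+p^{-2}\|\cR_j\|_{\max}^2\bigr).
\]
\end{lemma}
\begin{proof}
Write $\cR_j(x,y)=\varrho(x)v_j(y)$, so that $\|\varrho(x)\|_2$ is the root mean square of row $x$. The matrices $\xi(x)=g_j(x)^T\varrho(x)$ sum to zero over $[n]^j$, because $P_j\cR_j=0$. If $\cS_j$ is stable, then $\Pi_jP_j=P_j$, so $e_j(y)=G_j(\cS_j,:)^\dagger(\X-\B+\cR_j)(\cS_j,y)$. Therefore
\[
\zeta_j\le\sqrt8\,\eps+\frac{8\kappa}{|\cS_j|}\Bigl\|\sum_{x\in\cS_j}\xi(x)\Bigr\|_F .
\]
The sum vanishes if all rows are taken. Otherwise $|\cS_j|\ge p$ and $n^j\ge2r$. The sum then has mean
\[
\Bigl(1-\frac{p}{n^j-r}\Bigr)\sum_{x\in\I_{\le j}}\xi(x),
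\]
whose norm is at most $3r\kappa\|\cR_j\|_{\max}$. Its total variance is at most that of sampling with replacement, which is bounded by $\frac{p}{n^j-r}\sum_x\|\xi(x)\|_F^2\le18p\kappa^2\|\cR_j\|_{\rms}^2$. The claim follows since $r\le\kappa^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put $m_j=24\kappa^2\sum_{i=0}^{j-1}\zeta_i$, and let $\mathcal{A}_0$ be the sure event. For $1\le j\le d-1$, let $\mathcal{H}_j$ be the event that $\mathcal{A}_{j-1}$ holds, $m_j\le1/(2\kappa)$, and $\cT_j$ is stable for the rows $v_j(y)^T$. Let $\mathcal{A}_j$ be the event that $\mathcal{H}_j$ holds and $\cS_j$ is stable for $G_j$. The event $\mathcal{H}_j$ is determined before $\cS_j$ is drawn. On it, repeated use of Lemma~\ref{lem:trunc} shows that the rows of $G_j$ have norm at most $3\kappa$ and
\[
\|\cR_j\|_{\max}\le m_j,\qquad\|\cR_j\|_{\rms}^2\le16\sum_{i<j}\zeta_i^2 .
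\]

Let $a_j=(\E[\zeta_j^2\one_{\mathcal{A}_j}])^{1/2}$. Since $\mathcal{H}_j\subseteq\mathcal{A}_i$ for $i<j$, Lemma~\ref{lem:fit} and Minkowski's inequality give a constant $C_1\ge1$, depending only on $\kappa$, with
\[
a_j^2\le C_1\biggl(\eps^2+\frac1p\sum_{i<j}a_i^2+\frac1{p^2}\Bigl(\sum_{i<j}a_i\Bigr)^2\biggr),\qquad0\le j\le d-1.
\]
Set $\lambda=2C_1/p$. We claim that $a_j^2\le2C_1\eps^2e^{2\lambda j}$. If this holds for all $i<j$, summing the geometric series gives
\[
a_j^2\le C_1\eps^2+2C_1\eps^2e^{2\lambda j}\Bigl(\frac{C_1}{2\lambda p}+\frac{C_1}{\lambda^2p^2}\Bigr)\le2C_1\eps^2e^{2\lambda j},
\]
which proves the claim. By Markov's inequality, with probability at least $1-\delta/2$,
\[
M:=24\kappa^2\sum_{j=0}^{d-1}\zeta_j\one_{\mathcal{A}_j}\le48\kappa^2\sqrt{2C_1}\,\delta^{-1}d\,e^{2C_1d/p}\eps\le\frac{\tau}{2\kappa},
\]
once $C$ is large enough.

By Lemma~\ref{lem:stable}, the probability that some $\cT_j$ is unstable or some $\mathcal{H}_j\setminus\mathcal{A}_j$ occurs is at most $\delta/2$. Outside the two exceptional events, $\mathcal{A}_{j-1}$ implies $m_j\le M\le1/(2\kappa)$, hence $\mathcal{H}_j$, and hence $\mathcal{A}_j$. So $\mathcal{A}_{d-1}$ holds, and
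\[
\|\X-\tilde\X\|_{\max}\le\eps+\|\cR_{d-1}\|_{\max}+3\kappa\zeta_{d-1}\le\eps+M\le\tau.\qedhere
\]
\end{proof}

\section{Error analysis of TT-PEID-Seq above the threshold}\label{app:lower}
This appendix proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:no} for the tensor~\eqref{eq:X}. We compute the subspaces $\G_j$ exactly, without linearizing the algorithm.

\subsection{Setup}
Put $w=p+2$. For $C_0$ large, the hypotheses give $p\ge100t$, $n\ge576$, and
\begin{equation}\label{eq:small}
\eps\le(npd)^{-10},
\end{equation}
because $\log(npd)\le2\log(np)+\log(d/p)$. The condition on the pivots means that each pivot set has exactly one index in each of the two components of $\B$. In particular, for $2\le j\le m$, one pivot row lies in $\Omega$ and the other has $\ell_1=2$. For $j>m$, no pivot row has $\ell_{m+1}=3$.

We use two elementary facts. First, an oversampled set misses a fixed set of density $\pi$ with probability at most $e^{-\pi p}$. Second, a linear combination $Z$ of independent uniform signs is symmetric and has $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality therefore gives
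\begin{equation}\label{eq:PZ}
\mathbb{P}\bigl\{Z\ge\tfrac12(\E Z^2)^{1/2}\bigr\}=\mathbb{P}\bigl\{Z\le-\tfrac12(\E Z^2)^{1/2}\bigr\}\ge\tfrac3{32}.
\end{equation}

Consider the following events.
\begin{enumerate}[label=(E\arabic*),leftmargin=*,noitemsep]
\item $\cT_1$ contains columns with $\ell_{m+1}=\ell_d=2$ for both values of $s_2$.
\item For $m<j\le d-2$, the set $\cS_j$ meets $\Xi_j$, and $X_j(:,\cT_j)$ has a column equal to $(\eps/n)\one_{\Xi_j}$.
\item $\cT_{d-1}$ contains indices with labels $3$ and $4$.
\item $\cS_{d-1}$ meets $\Xi_{d-2}\times\Gamma^c$ and misses $\Xi_{d-2}\times\Gamma$.
\end{enumerate}
The four sets in (E1) and (E3) have density at least $1/32$. In (E2), the row set has density $2^{-5-(j-m-1)}$ and the column set has density at least $2^{-3-(d-2-j)}$. Both $j-m-1$ and $d-2-j$ run through $0,\dots,L$, so by~\eqref{eq:L}, (E2) fails with probability at most $2\sum_{i\ge1}e^{-2^it}\le2e^{-t}$. In (E4), the first set has density at least $2^{-L-6}$. The second contains no pivot and has density $2^{-L-2}/n$, so it is hit with probability at most $2p\cdot2^{-L-2}/n\le64t/n$. Altogether,
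\begin{equation}\label{eq:events}
\mathbb{P}\{\text{one of (E1)--(E4) fails}\}\le7e^{-t}+64t/n .
\end{equation}

\subsection{Growth of the leak}
\begin{lemma}[Exact recursion]\label{lem:rec}
Suppose \textup{(E1)} holds. For $2\le j\le m$, the matrix $G_j(\cS_j,:)$ has rank two, and $\G_j=\spn\{\one_\Omega,q_j\}$ for a function $q_j$ with $|q_j|\le2$ outside $\Omega$. Let $\bar q_j$ be the mean of $q_j$ over $\cS_j\cap\Omega$. Then
\begin{equation}\label{eq:fit}
\Pi_jh_j=\alpha_j(q_j-\bar q_j\one_\Omega),\qquad 0<\alpha_j\le\frac{2w}{\sum_{\cS_j}(q_j-\bar q_j\one_\Omega)^2},
\end{equation}
and, for $j<m$,
\begin{equation}\label{eq:rec}
q_{j+1}=s_{j+1}(q_j-\bar q_j\one_\Omega).
\end{equation}
On $\Omega$, we have $q_2=\beta s_1+\beta'$ for constants $\beta,\beta'$ with $\beta\ge\eps/(2w)$.
\end{lemma}
\begin{proof}
\emph{Step 1 (first truncation).} The functions $f_1=\one[\ell_1=1]$, $f_2=\one[\ell_1=2]$, and $f_3=s_1f_1$ are orthogonal and have equal norms. The matrix $X_1(:,\cT_1)$ has $k_0\ge1$ columns $\pm f_2$ and $k_1\ge1$ columns $\pm(f_2+\eps f_3)$. Its other columns are multiples of $f_1$, and a pivot column equals $f_1$. In units of $\|f_1\|_2$, two singular values are at least $1$ and the third is at most $\sqrt w\,\eps<1$. Hence $\G_1=\spn\{f_1,f_2+bf_3\}$, where $(1,b)$ is the Perron vector of the positive matrix $k_0(1,0)^T(1,0)+k_1(1,\eps)^T(1,\eps)$. The eigenvalue equation gives
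\[
b=\eps\,\frac{k_1(1+\eps b)}{k_0+k_1(1+\eps b)}\in[\eps/w,\eps].
\]

\emph{Step 2 (first fit).} Over the rows of $\cS_1$ with label $1$, let $\bar s$ be the mean of $s_1$ and let $V=\sum(s_1-\bar s)^2\le w$. Let $N_2\ge1$ be the number of rows of $\cS_1$ with label $2$. The functions $f_1$ and $f=f_2+b(s_1-\bar s)f_1$ span $\G_1$, and on $\cS_1$ they are nonzero and orthogonal. For $c\in\{0,\eps\}$, therefore,
\[
\Pi_1(f_2+cf_3)=c\bar sf_1+a_cf,\qquad a_c=\frac{N_2+cbV}{N_2+b^2V}\in[\tfrac12,2].
\]
Put $q_2=\Pi_1h_2$. It lies in $[\frac12,2]$ where $\ell_1=2$, has modulus at most $5\eps$ where $\ell_1=1$, and vanishes elsewhere. On $\Omega$ it equals $a_0b(s_1-\bar s)$, which gives the claim about $\beta$. Every column of $X_2$ is a multiple of $\one_\Omega$ or $h_2$, and the pivots include both kinds. Since $\Pi_1\one_\Omega=\one_\Omega$, we get $\G_2=\spn\{\one_\Omega,q_2\}$.

\emph{Step 3 (induction).} Suppose that $\G_j=\spn\{\one_\Omega,q_j\}$ and $q_j=s_3\cdots s_jq_2$ outside $\Omega$. The two pivot rows show that $G_j(\cS_j,:)$ has rank two. On $\cS_j$, the function $\one_\Omega$ is orthogonal to $q_j-\bar q_j\one_\Omega$, and also to $h_j$, which vanishes on $\Omega$. This gives the formula in~\eqref{eq:fit}, with
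\[
\alpha_j\sum_{\cS_j}(q_j-\bar q_j\one_\Omega)^2=\sum_{\cS_j}q_jh_j=\sum_{\cS_j}q_2h_2\in[\tfrac12-5w\eps^2,\,2w].
\]
For $j<m$, the columns of $X_{j+1}$ are multiples of $\one_\Omega$ or $s_{j+1}h_j$, and the pivots include both kinds. As $\alpha_j>0$, the fitted sampled columns span the same space as $\one_\Omega$ and the function in~\eqref{eq:rec}.
\end{proof}

\begin{lemma}[The second component fades]\label{lem:growth}
Given any $\cT_1$ satisfying \textup{(E1)}, with probability at least $1-e^{-d/256}-2e^{-t}$,
\[
\|\Pi_mh_m\|_{\max}\le16w^2\sqrt d\,\eps^3 .
\]
\end{lemma}
\begin{proof}
Let $j\ge3$. By~\eqref{eq:rec}, the restriction of $q_j$ to $\Omega$ is a linear combination of
\[
s_1s_3\cdots s_j,\quad s_3\cdots s_j,\quad s_4\cdots s_j,\quad\dots,\quad s_j .
\]
Under the uniform distribution on $\Omega$, these products are independent uniform signs. Thus $q_j$ has mean zero on $\Omega$, and its mean square $\nu_j$ on $\Omega$ satisfies
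\begin{equation}\label{eq:nu}
\nu_3\ge\frac{\eps^2}{4w^2},\qquad\nu_{j+1}=\nu_j+\bar q_j^{\,2},\qquad\max_\Omega|q_j|\le\sqrt{d\nu_j}.
\end{equation}

Fix $d/4\le j<m$, and condition on all draws before $\cS_j$. We claim that
\begin{equation}\label{eq:success}
\mathbb{P}\{\bar q_j^{\,2}\ge\nu_j/(16p)\}\ge1/16 .
\end{equation}
Suppose first that the $p$ new rows are drawn independently and uniformly from $[n]^j$. Condition on which draws fall in $\Omega$, and let $k$ be their number. We have $k\ge1$ except with probability $(7/8)^p\le1/64$. The sum of $q_j$ over these draws is a linear combination of independent signs with variance $k\nu_j$. By~\eqref{eq:PZ}, with probability at least $3/32$ it has modulus at least $\frac12\sqrt{k\nu_j}$ and does not oppose in sign the value of $q_j$ at the pivot in $\Omega$. In that case
\[
\bar q_j^{\,2}\ge\frac{k\nu_j}{4(k+1)^2}\ge\frac{\nu_j}{16p}.
\]
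The actual sample has the law of the independent draws conditioned on being distinct and avoiding the pivots. That condition fails with probability at most $w^2/n^j\le1/64$. Since $\frac3{32}-\frac1{64}-\frac1{64}=\frac1{16}$, this proves~\eqref{eq:success}.

There are at least $d/2$ such values of $j$. The number of them at which the event in~\eqref{eq:success} occurs stochastically dominates a binomial variable with mean at least $d/32$. By the Chernoff bound, it is at least $d/64$ except with probability $e^{-d/256}$. In that case~\eqref{eq:nu} gives
\[
\nu_m\ge\nu_3\Bigl(1+\frac1{16p}\Bigr)^{d/64}\ge\nu_3\,e^{d/(2048p)}=\nu_3\,\eps^{-8}\ge\frac{\eps^{-6}}{4w^2}\ge1 .
\]

By~\eqref{eq:PZ}, each of the two sets $\Omega\cap\{\pm q_m\ge\frac12\sqrt{\nu_m}\}$ has density at least $3/256>1/100$. Except with probability $2e^{-t}$, the set $\cS_m$ meets both. The denominator in~\eqref{eq:fit} is then at least $\nu_m/2$, so
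\[
\|\Pi_mh_m\|_{\max}\le\frac{4w}{\nu_m}\cdot2\sqrt{d\nu_m}\le16w^2\sqrt d\,\eps^3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}[Proof of (i)]
We work on the event that (E1)--(E4) and the conclusion of Lemma~\ref{lem:growth} hold. By~\eqref{eq:events}, its complement has probability at most $9e^{-t}+64t/n+e^{-d/256}\le\delta$ for $C_0$ large.

\emph{Step 1 (the second component is discarded).} The nonzero columns of $[\Pi_m\X]_{m+1}(:,\cT_{m+1})$ fall into three groups, consisting of multiples of
\[
\one_{\Omega'},\qquad(\Pi_mh_m)\,\one[\ell_{m+1}=2],\qquad\one_{\Xi_{m+1}} .
\]
These vectors have disjoint supports, so each group gives one singular value. After division by $n^{(m+1)/2}$, the first is at least $1/6$ because of the pivot column, the second is at most $16w^{5/2}\sqrt d\,\eps^3$, and the third is at least $\eps/(6n)$ by (E2). By~\eqref{eq:small}, the second is strictly the smallest. Hence
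\begin{equation}\label{eq:late}
\G_j=\spn\{\one_{\Omega'},\one_{\Xi_j}\}
\end{equation}
for $j=m+1$. Whenever~\eqref{eq:late} holds, $\cS_j$ meets both supports, by the pivots and (E2). So $\Pi_j$ reproduces both indicators and annihilates every function supported on $\{\ell_{m+1}=2\}$. The pivot columns and (E2) then carry~\eqref{eq:late} to all $m<j\le d-2$.

\emph{Step 2 (the last basis).} Write $\Xi=\Xi_{d-2}$. The columns of $[\Pi_{d-2}\X]_{d-1}$ with labels $1,2,3,4$ are
\[
\one_{\Omega'},\qquad0,\qquad\eps\one_\Xi\otimes z_3,\qquad\eps\one_\Xi\otimes z_4 .
\]
Let $k_3,k_4\in[1,n]$ count the sampled columns of the last two kinds. These columns are orthogonal to $\one_{\Omega'}$, and their total squared norm is at most $w\eps^2\|\one_{\Omega'}\|_2^2$. Therefore $\G_{d-1}=\spn\{\one_{\Omega'},\one_\Xi\otimes z\}$, where $z$ is the Perron vector of the positive matrix $k_3z_3z_3^T+k_4z_4z_4^T$. Scale it as $z=\one_\Gamma+\eta'\one_{\Gamma^c}$ with $\eta'>0$, and let $\lambda$ be its eigenvalue. The eigenvalue equation on $\Gamma$ and on $\Gamma^c$ reads
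\[
\lambda=k_3z_3^Tz\ge8,\qquad\lambda\eta'=\lambda\eta+k_4n^{-2}(n-8)\eta'\le\lambda\eta+\eta' .
\]
Thus $\eta'\le2\eta$.

\emph{Step 3 (the last fit).} By (E4), a column of $X_{d-1}$ with label $4$ agrees on $\cS_{d-1}$ with $\frac{\eps}{n\eta'}\one_\Xi\otimes z$, and this is its unique least squares fit. On $\Xi\times\Gamma$, the column is zero, while the fit equals
\[
\frac{\eps}{n\eta'}\ge\frac{\eps}{2n\eta}=\Lambda .
\]
Moreover, all of $\G_{d-1}$ vanishes where $\ell_{m+1}=2$. So $\tilde\X$ vanishes on the second component of $\B$, which carries two thirds of $\|\B\|_F^2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix the index sets, and use a superscript $0$ for the quantities in~\eqref{eq:par} computed from $\B$. The column space of $A_k^0$ is spanned by two vectors with entries in $\{0,\pm1\}$ and disjoint supports. Each occurs as a pivot column and is nonzero on a pivot row. It follows that~\eqref{eq:par} reproduces $\B$, and that
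\[
\sigma_2(A_k^0(:,\cT_k))\ge1,\qquad\sigma_2(U_k^0(\cS_k,:))\ge(wn)^{-1/2},\qquad\|\Theta_k^0\|_\infty\le1 .
\]
Here $\|\cdot\|_\infty$ is the largest absolute row sum, and the last bound holds because each nonzero row of $\Theta_k^0$ is a signed average.

We have $\|(A_k-A_k^0)(:,\cT_k)\|_2\le wn\eps$, and hence $\|(I-U_kU_k^T)A_k^0(:,\cT_k)\|_2\le2wn\eps$. So the ON bases can be chosen with $\|U_k-U_k^0\|_2\le3wn\eps$. Wedin's bound $\|F^\dagger-F_0^\dagger\|_2\le\sqrt2\|F^\dagger\|_2\|F_0^\dagger\|_2\|F-F_0\|_2$ for matrices of full column rank~\cite[Ch.~III]{SS} now gives $\|\Theta_k-\Theta_k^0\|_2\le15(wn)^2\eps$. As $\Theta_k$ has at most $w$ columns, $\|\Theta_k-\Theta_k^0\|_\infty\le(wn)^3\eps$. Expanding the product~\eqref{eq:par} and using~\eqref{eq:small},
\[
\|\X-\tilde\X\|_{\max}\le\eps+\bigl(1+(wn)^3\eps\bigr)^d-1\le\sqrt\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:no}}
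\begin{proof}
Apply Theorem~\ref{thm:lower} with failure probability $1/10$, a fixed admissible $n$, a large $p$, and $d=\lceil C_0p\log(np)\rceil$. We check the hypotheses on the event used in the proof of~(i).

Since $\|\X\|_{\max}\le1$ and $\sigma_2(X_k)\ge n^{d/2}/12$,~\eqref{eq:incoh} gives (H1) with $\mu=72$. The orthogonal projections onto the dominant right singular subspaces of $X_k$ and $B_k$ differ by at most $24\eps$ in norm. So each row of the best rank two approximation of $X_k$ is within $25\eps$ of the same row of $B_k$ in root mean square. The set $\cS_{k-1}\times[n]$ contains two orthogonal rows of $B_k$ with root mean square at least $1/12$, which gives (H2). In every mode, each slice of $\X$ is repeated at least eight times. So is each row of each core $U_k$, and its squared norm is therefore at most $1/8$. The cores have $n$ or $2n$ rows, which gives (H3) with $\mu_U=n/8$.

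Take $\delta=1/(30d)$ in~\eqref{eq:HQS}. For large $p$, the condition $p\ge2c_0\max\{\mu,\mu_U\}\log(60d)$ holds, so the bound would apply with probability at least $9/10$. By the pivots and (E1)--(E3), every column of $X_k$ is a multiple of a sampled column, with a factor of modulus at most $n$. Hence $\theta_k\le n^{1+d/2}$. Also $\Delta_k\le n^{d/2}\eps$. The right-hand side of~\eqref{eq:HQS} is thus bounded independently of $\Lambda$ on our event, which has probability at least $9/10$, while the left-hand side is at least $\Lambda$. Letting $\Lambda\to\infty$ proves the corollary.
\end{proof}

\section{Error analysis of the rank one examples}\label{app:rankone}
In both~\eqref{eq:spike} and~\eqref{eq:halo}, the unique largest entry is at $(1,\dots,1)$, so complete pivoting selects it in every unfolding. Every unfolding has rank at least two.

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
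For~\eqref{eq:spike}, $\Delta_k\le1$. Consider a matrix of ones in which one entry is increased by a number in $[0,1]$. Its dominant left and right singular vectors are positive and constant, except that the distinguished coordinate is larger by a factor in $[1,2]$. Their coherence is at most $4$.

Every $X_k$, and every matrix truncated by TT-PEID-Par, has this form. For TT-PEID-Seq, suppose that $G_j$ is positive and largest at the pivot. The fit is then proportional to a weighted average of the rows $\cS_j$. So the small matrix truncated next is a positive multiple of a matrix of the same form, and $G_{j+1}$ is again positive and largest at the pivot.

In both algorithms, the last core is therefore proportional to a weighted average of at most $p+1$ rows, with the largest weight on the pivot. That is, it is proportional to $\one+be$ with $1/(p+1)\le b\le1$. Every row of $\tilde X_{d-1}$ is a multiple of this vector, whereas $n^{d-1}-1$ rows of $X_{d-1}$ equal $\one$. The squared distance from $\one$ to the span of $\one+be$ is
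\[
\frac{(n-1)b^2}{n+2b+b^2}\ge\frac{b^2}5 .
\]
Hence $\|\X-\tilde\X\|_F^2\ge n^{d-1}/(10(p+1)^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:format}]
For $r=1$, \cite[Thm.~B.1]{HQS} states that
\[
\|\X-\tilde\X\|_F\le c\,n^{d/2}\sum_{k=1}^{d-1}\Bigl(\prod_{j<k}\gamma_j\Bigr)\sigma_2(X_k),\qquad\gamma_j=\|X_jR_j^\dagger\|_2,
\]
with an absolute constant $c$. The row $R_j$ contains a largest entry of $\X$, so $\gamma_j\le\|\X\|_F/\|R_j\|_2\le n^{d/2}$. The ratio is thus at most $c(d-1)n^{d(d-1)/2}$.

For the lower bound, take~\eqref{eq:halo}. Its terms are nonnegative and have disjoint supports. Keeping only the first term shows that $\Delta_k\le\sqrt{2d+2}$. The pivot column is
\[
C_k=2e^{\otimes k}+\sum_{j=1}^ku^{\otimes j}\otimes e^{\otimes(k-j)},
\]
so $\|C_k\|_2^2=k+4$ and $C_k^Tu^{\otimes k}=1$. Likewise, $\|R_k\|_2^2=d-k+4$ and $R_ku^{\otimes(d-k)}=1$. The first term of~\eqref{eq:halo} equals $(n-1)^{d/2}u^{\otimes d}$, so nonnegativity gives
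\[
Y_k=\frac{C_k^TX_kR_k^T}{\|C_k\|_2^2\|R_k\|_2^2}\ge\frac{(n-1)^{d/2}}{(d+3)^2}.
\]
At the pivot, $\X$ equals $2$, while~\eqref{eq:format} equals
\[
2^d\prod_{k=1}^{d-1}Y_k\ge\frac{2^d\,(n-1)^{d(d-1)/2}}{(d+3)^{2(d-1)}}.\qedhere
\]
\end{proof}

\end{document}
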